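\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Quantum Speedup for Mean Estimation and Linear Regression with a Noisy Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms for linear regression read their data from a memory that is assumed to be perfect. For unstructured search this assumption is essential, since a constant probability of error per query removes the speedup. We show that estimating a bounded mean, and hence fitting a linear model to balanced data, behaves differently. In our model the processor is noiseless, the data are stored without encoding, and every query is noisy. If each query is followed by independent, identically distributed Pauli noise of any fixed rate below $1/2$, then a bounded mean can be estimated to precision $\epsilon$ with $\tO(1/\epsilon)$ queries. So the full quadratic speedup survives. Under arbitrary noise of operator-norm strength $\eta\le 1/50$ per query, which may be coherent, correlated and data dependent, $\tO(\epsilon^{-1-\gamma})$ queries suffice, where $\gamma<0.9$ and $\gamma\to0$ as $\eta\to0$. Both algorithms are gate-efficient. For a balanced data set with $d$ parameters and condition number $\kappa$, stored one row per word and read under such Pauli noise, we estimate the quality of the least-squares fit with $\tO(d\kappa^2/\epsilon)$ queries, and any one coefficient with $\tO(d\kappa^3/\epsilon)$ queries. At constant noise rate, and for large data sets, both bounds are optimal up to logarithmic factors, while classical algorithms need $\Omega(d\kappa^2/\epsilon^2)$ and $\Omega(d\kappa^4/\epsilon^2)$ queries.
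\end{abstract}

\maketitle

\section{Introduction}

\emph{Linear regression} summarizes $N$ observations by $d$ parameters, and $N$ is often far larger than $d$. After the work of Wiebe, Braun and Lloyd \cite{wbl}, Wang \cite{wang} gave quantum algorithms that output these parameters, and the quality of the fit, as classical numbers. They apply to \emph{balanced} data, in which no observation is much larger than the average, and they run in time polynomial in $\log N$, $d$, the condition number $\kappa$ and the inverse precision $1/\epsilon$. On such data, classical random sampling also has a cost independent of $N$, but this cost grows as $1/\epsilon^2$. Amplitude estimation \cite{bhmt} lowers it to $1/\epsilon$ \cite{wang,kaneko}. This rate, known as the \emph{Heisenberg limit}, is optimal even for the mean of a list of bits \cite{nw}.

These algorithms query the data in superposition, for example through a quantum random access memory (QRAM) \cite{glm}, and they make about $1/\epsilon$ queries coherently. So they need the error per query to vanish with $\epsilon$. This is a serious demand. A small processor can be protected by error correction, but protecting a device that is as large as the data set may cost more than the speedup is worth \cite{agjms,jr}. A well-designed QRAM without error correction has a small error per query \cite{hann}, but the hardware fixes this error. It is therefore important to know whether any speedup remains when the processor is perfect and each query suffers a constant amount of noise.

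The known results suggest that it does not. Regev and Schiff \cite{rs} proved that search has no speedup if each query is skipped with constant probability. Rosmanis \cite{ros} proved the same when the query registers are depolarized or dephased, and Agarwal, Rao and Song \cite{ars} obtained noisy query lower bounds from fractional block sensitivity. Versions of amplitude estimation designed for depolarizing noise of rate $p$ have cost of order $p/\epsilon^2$ for small $\epsilon$ \cite{wkjc,gklpz}. In quantum metrology, generic noise rules out the Heisenberg limit even with noiseless ancillas \cite{dkg,zzpj}.

The positive results change the setting. Errors that are part of an exactly invertible unitary can be suppressed \cite{hmw,gxl}. Dalzell et al.\ \cite{dalzell} obtain a fault-tolerant query from a noisy QRAM, but they rewrite the whole memory several times per query. Shen and Choi (SC) \cite{sc} distill a good oracle when the noise corrupts a bounded fraction of the query qubits. They deduce a constant per-qubit threshold for speedups that are polynomial in the size of the domain. SC's model is incomparable with ours. We limit the total strength of the noise in a query, but allow it to act on all the qubits at once, for instance by measuring the entire address. For such noise, the search lower bounds exclude any cheap simulation of a perfect query. To our knowledge, no mean estimation algorithm with exponent better than the classical one was known for it.

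In this paper we give such algorithms. Their query complexities do not depend on $N$, and they need only an upper bound on the noise level. Our results are the following.
\begin{enumerate}
\item Under \emph{arbitrary} noise of strength $\eta\le1/50$ per query, a bounded mean can be estimated with $\tO(\epsilon^{-1-\gamma})$ queries and a number of qubits polylogarithmic in $1/\epsilon$. Here $\gamma<0.9$ and $\gamma=O(1/\log(1/\eta))$ (Theorem~\ref{thm:general}).
\item Under Pauli noise of any fixed rate $p<1/2$, which includes the depolarizing and dephasing noise of Ref.~\cite{ros}, $\tO(1/\epsilon)$ queries suffice (Theorem~\ref{thm:pauli}).
\item Wang's regression problems inherit these rates (Theorem~\ref{thm:reg}). With one row per word and Pauli noise of constant rate, the complexity is $\tilde\Theta(d\kappa^2/\epsilon)$ for the quality of the fit and $\tilde\Theta(d\kappa^3/\epsilon)$ for one coefficient (Theorem~\ref{thm:lower}). For all $d$ coefficients together, our bounds differ by a factor of $d$.
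\end{enumerate}

The main idea is that the Heisenberg limit does not require a long chain of coherent queries. We show that one \emph{quantum example} \cite{bj} and one \emph{classical} lookup rotate a qubit by an angle that depends only on the mean. The rotation is exact. As in a repeat-until-success circuit \cite{ps}, a failure is announced and leaves the qubit intact. The qubit never meets the memory, and an example can be thrown away and prepared again. So it remains to prepare good examples cheaply. For arbitrary noise, we take a majority vote of tests that compare a real query with a dummy query, and then postselect on the memory having seen only dummies. This is related in spirit to error filtration \cite{glmp,lhpgj} and to SC's weak queries. For Pauli noise, we use purification by swap tests \cite{barenco,childs}, which Ref.~\cite{dalzell} also applies to states produced by a QRAM. Purifying the examples one at a time in this way would cancel the speedup, so we purify them as a batch.

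These results do not conflict with the lower bounds above. Under constant dephasing, detecting a change in an $\epsilon$ fraction of the data takes $\Omega(1/\epsilon)$ queries. For search this is the classical cost, but for a general mean it is the square root of the classical cost. The metrology bounds concern a channel that varies smoothly with the parameter, whereas here a few words change discretely. Tang and Wright \cite{tw} showed that amplitude estimation for a general unitary needs its inverse. In our algorithm, the exact value returned by the lookup takes the place of the inverse.

Section~\ref{sec:prelim} defines the noise models and the problems. Section~\ref{sec:examples} estimates a mean from perfect examples and lookups. Sections~\ref{sec:general} and \ref{sec:pauli} treat the two kinds of noise. Section~\ref{sec:reg} applies these results to regression, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discuss} discusses limitations and open questions.

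\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\nm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of an operator. The Pauli matrices are $X$ and $Z$, and $\ket{u}=2^{-n/2}\sum_{j\in\zo^n}\ket{j}$. For $f:\zo^n\to\zo$, the \emph{density} of $f$ is $2^{-n}|f^{-1}(1)|$, and a quantum example of $f$ is a copy of
\begin{equation}
\ket{F}=2^{-n/2}\sum_{j\in\zo^n}\ket{j}\ket{f(j)}.
\end{equation}
The notation $\tO(Q)$ hides factors polylogarithmic in $Q$. In upper bounds, constants may depend on the fixed noise level.

\subsection{Noisy Memories}

A memory holds a word $w_a\in\zo^b$ at each address $a\in\zo^m$, and these words never change. A perfect query acts on an \emph{address} register and a \emph{bus} register as
\begin{equation}
\cP\ket{a}\ket{z}=\ket{a}\ket{z\oplus w_a}.
\end{equation}
All operations other than queries are noiseless. We consider two models of a noisy query. In neither model is the algorithm told when an error occurs.

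\emph{General noise of strength $\eta$.} The memory has a finite-dimensional environment, which starts in an arbitrary state, persists throughout the computation, and is inaccessible to the algorithm. The $t$-th query applies a unitary $\tilde\cP_t$ to the address, the bus and the environment, where
\begin{equation}
\nm{\tilde\cP_t-\cP\otimes I}\le\eta .
\end{equation}
These unitaries may depend on the data and on the description of the algorithm. This is the usual measure of non-Markovian noise in fault tolerance \cite{tb,agp}.

In particular, suppose that each query is replaced by an arbitrary channel, independently with probability $p$. Give the environment a fresh flag qubit and a fresh ancilla for each query, and dilate the faulty channel to a unitary $\cP W$. Then the query is described by
\begin{equation}
\cP\left[\sqrt{1-p}\,I+\sqrt p\left(\kb10\otimes W-\kb01\otimes W^\dagger\right)\right],
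\end{equation}
which has strength $(2-2\sqrt{1-p})^{1/2}\le\sqrt{2p}$. So $\eta\le1/50$ covers arbitrary faults of probability $p\le1/5000$.

\emph{Pauli noise of rate $p$.} Each query applies $\cP$ and then a Pauli operator on the address and the bus. These operators are drawn independently from one unknown distribution, which gives the identity probability at least $1-p$. An example is \emph{dephasing noise}, which measures the address with probability $p$ (equivalently, applies a uniformly random product of $Z$'s to it).

\begin{lemma}
\label{lem:lookup}
Under general noise of strength at most $1/50$, or Pauli noise of fixed rate $p<1/2$, the word at a given classical address can be read with error probability at most $\delta$ using $O(\log(1/\delta))$ queries.
\end{lemma}
\begin{proof}
Query $\ket a\ket0$ and measure the bus. Conditioned on any history, the result is wrong with probability at most $\eta^2$ or $p$, respectively. Repeat this and take the majority.
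\end{proof}

\subsection{Problem Statement}

We call a function $h$ on $\zo^n$ \emph{local} if a known classical circuit computes $h(j)$ from $j$, $w_{a_1(j)}$ and $w_{a_2(j)}$, where $a_1,a_2:\zo^n\to\zo^m$ are known affine maps over $\mathbb F_2$. The basic case is a function of the $j$-th word alone. Let $s\ge n+m+b$ bound the sizes of these circuits. An algorithm with $Q$ queries is \emph{gate-efficient} if it uses $Q\cdot\mathrm{poly}(s,\log Q)$ gates.

\begin{problem}[ME]
Given a local function $h:\zo^n\to[-1,1]$ and $\epsilon\in(0,1/2)$, estimate $2^{-n}\sum_jh(j)$ to within $\epsilon$, with probability at least $3/4$.
\end{problem}

It suffices to solve ME for Boolean functions. Indeed, let $\ell=\lceil\log_2(4/\epsilon)\rceil$, and for $0\le t<2^\ell$ let $f(j,t)=1$ exactly when $t<2^\ell(h(j)+1)/2$. Then $f$ is local, and its density is within $\epsilon/4$ of the mean of $(h+1)/2$.

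For regression we keep the assumptions of Ref.~\cite{wang}. The design matrix $\bX\in\mathbb R^{N\times d}$ has singular values in $[1/\kappa,1]$, and the response $\by\in\mathbb R^N$ is a unit vector. Both are balanced: for a known constant $C\ge2$, no row of $\bX$ or entry of $\by$ has norm greater than $C$ times the corresponding root mean square. The least-squares parameters are $\hat\beta=\bX^+\by$, and the quality of the fit is $\tau=\nm{\bX\hat\beta}^2$.

\begin{problem}[LR-Q, LR-C, LR-P]
Given $\epsilon\in(0,1/2)$, estimate to within $\epsilon$ the number $\tau$ (LR-Q), one specified coefficient $\hat\beta_k$ (LR-C), or all the coefficients of $\hat\beta$ (LR-P), with probability at least $2/3$.
\end{problem}

In the \emph{row layout}, the word at address $i$ holds the $i$-th row of $(\bX,\by)$. In the \emph{entry layout}, which is the oracle of Ref.~\cite{wang}, the word at address $(i,k)$ holds the $k$-th entry of that row. As in that work, we regard the stored numbers as exact. For these problems $s$ is polynomial in $d$, $b$ and $\log(N\kappa/\epsilon)$.

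\section{Estimating a Mean from Examples and Lookups}
\label{sec:examples}

In this section the examples and the lookups are perfect. Let $f$ have density $\mu$, and let $\theta\in[0,\pi/2]$ be the argument of the complex number $(1-\mu)+i\mu$.

\begin{lemma}
\label{lem:rotate}
There is a procedure that uses one copy of $\ket F$, one classical evaluation of $f$ and $O(n)$ gates, and acts on a given qubit as follows. With probability $\mu^2+(1-\mu)^2\ge1/2$, it reports success and applies $e^{i\theta Z}$. Otherwise it reports failure and applies the identity.
\end{lemma}
\begin{proof}
Measure the last qubit of $\ket F$, and call the outcome $c$. The first register becomes $\ket S=|S|^{-1/2}\sum_{j\in S}\ket j$, where $S=f^{-1}(c)$. Put $\mu_c=2^{-n}|S|$. Apply to this register and the given qubit the unitary
\begin{equation}
(I-\kb uu)\otimes I\ \pm\ \kb uu\otimes iZ,
\end{equation}
with the plus sign if $c=1$ and the minus sign if $c=0$. Then measure the register, and evaluate $f$ at the outcome $j$. Since $\kb uu\ket S=\mu_c|S|^{-1/2}\sum_j\ket j$, the operator applied to the qubit is
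\begin{equation}
|S|^{-1/2}\left(\mathbf 1[j\in S]-\mu_c\pm i\mu_cZ\right).
\end{equation}
This is always a multiple of a unitary, and the value $f(j)$ tells us which of three cases holds.
\begin{itemize}
\item If $f(j)=c=1$, the operator is proportional to $(1-\mu)+i\mu Z$, and hence to $e^{i\theta Z}$. We report success.
\item If $f(j)=c=0$, it is proportional to $\mu-i(1-\mu)Z=-iZ\,[(1-\mu)+i\mu Z]$. We apply $Z$ and report success.
\item If $f(j)\ne c$, it is proportional to the known unitary $(-1\pm iZ)/\sqrt2$. We undo this unitary and report failure.
\end{itemize}
For either value of $c$, the probability that $j\in S$ is $(1-\mu_c)^2+\mu_c^2=\mu^2+(1-\mu)^2$.
\end{proof}

\begin{theorem}
\label{thm:ideal}
The density of $f$ can be estimated to within $\epsilon$, with error probability at most $1/16$, from $T=O(1/\epsilon)$ quantum examples and $T$ classical evaluations of $f$. The algorithm uses $O(nT)$ gates and $O(n+\log T)$ qubits, and it consumes the examples one at a time.
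\end{theorem}
\begin{proof}
Up to a global phase, $e^{i\theta Z}=\mathrm{diag}(1,e^{-2i\theta})$, and $2\theta\in[0,\pi]$. Phase estimation \cite{cemm} finds $\theta$ to within $\epsilon$, with probability at least $0.99$, from $T_0=O(1/\epsilon)$ uses of this gate. We implement each use by repeating Lemma~\ref{lem:rotate} until it succeeds. By Markov's inequality, $T=200T_0$ repetitions suffice in total with probability at least $0.99$. Finally, $\mu=\sin\theta/(\sin\theta+\cos\theta)$, and this function has derivative $(\sin\theta+\cos\theta)^{-2}\le1$ on $[0,\pi/2]$.
\end{proof}

\section{Estimating a Mean under General Noise}
\label{sec:general}

Fix $0<\eta\le1/50$, and define
\begin{equation}
\label{eq:gamma}
\lambda=4\eta,\qquad \Gamma=\frac{(1-\lambda)^2}{4\lambda},\qquad
\gamma=\frac{\log\left(2/(1-\lambda)^2\right)}{\log\Gamma}.
\end{equation}
Then $\Gamma>2$. The exponent $\gamma$ increases with $\eta$, equals $0.884\ldots$ at $\eta=1/50$, and is $O(1/\log(1/\eta))$.

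Repeating a query and taking the majority corrects the value that is read, but it gives the environment more chances to learn the address. The next lemma removes this information by postselection.

\begin{lemma}
\label{lem:example}
Let $f$ be a local Boolean function and let $\delta\in(0,1/2)$. Under general noise of strength $\eta$, a gate-efficient procedure with $O(\delta^{-\gamma}\log^2(1/\delta))$ queries and $\mathrm{poly}(s,\log(1/\delta))$ qubits outputs a state $\rho$ with $\langle F|\rho\ket F\ge1-\delta$. This holds for every initial state of the environment.
\end{lemma}
\begin{proof}
We first describe a \emph{test}, which acts on an index register $\ket j$ and a control qubit $\ket c$. For $l=1,2$, write $c\cdot a_l(j)$ into a fresh address register and query it with a fresh bus. Thus $c=0$ sends the dummy address $0$. Evaluate the circuit for $f$ on $j$ and the two buses, apply the sign $-1$ if both $c$ and the result are $1$, and uncompute the circuit. Query both buses again to erase them, and add $c\cdot a_l(j)$ to the address registers again. Finally, measure the addresses and the buses, and reject unless they are all zero.

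The registers $j$ and $c$ serve only as controls, and when $c=0$ the test does not depend on $j$. So the non-rejecting branch of the $t$-th test is an operator
\begin{equation}
\sum_j\kb jj\otimes\big(\kb00\otimes D_t+\kb11\otimes R_t(j)\big),
\end{equation}
where $D_t$ and $R_t(j)$ are contractions on the environment. Replacing the four queries by perfect ones, one at a time, gives
\begin{equation}
\label{eq:close}
\nm{D_t-I}\le\lambda,\qquad \nm{R_t(j)-(-1)^{f(j)}I}\le\lambda .
\end{equation}

Let $k$ be the least odd integer with $\Gamma^k\ge8/\delta$. An \emph{attempt} consists of the following steps.
\begin{enumerate}
\item Prepare the index register in $\ket u$, and $k$ control qubits in $\ket0$.
\item For $t=1,\dots,k$, apply a Hadamard gate, a test and another Hadamard gate with the $t$-th control qubit.
\item Write the majority of the $k$ control qubits into a new \emph{label} qubit.
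\item Measure the control qubits in the Hadamard basis. Accept if all the outcomes are $\ket+$ and no test has rejected. The output is the index register together with the label.
\end{enumerate}

After Step 2, the value $z\in\zo$ of the $t$-th control qubit is accompanied by the contraction
\begin{equation}
M_t^z(j)=\tfrac12\big(D_t+(-1)^zR_t(j)\big).
\end{equation}
By Eq.~(\ref{eq:close}), $\nm{M_t^z(j)}\le\lambda$ when $z\ne f(j)$. The key fact is that $M_t^0(j)+M_t^1(j)=D_t$ does not depend on $j$. Hence
\begin{equation}
\sum_{z\in\zo^k}M_k^{z_k}(j)\cdots M_1^{z_1}(j)=D_k\cdots D_1=:D .
\end{equation}
Let $B(j)$ be the part of this sum over the strings $z$ whose majority differs from $f(j)$. There are $2^{k-1}$ such strings, and each has more than $k/2$ wrong bits. So $\nm{B(j)}\le\frac12(4\lambda)^{k/2}$.

Let $\ket\chi$ purify the state of the environment at the start of the attempt. Step 4 adds up all the strings $z$ with the same weight $2^{-k/2}$. So the accepted branch is the vector
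\begin{equation}
2^{-k/2}\big(\ket F\otimes D\ket\chi+\ket\zeta\big),\qquad
\ket\zeta=2^{-n/2}\sum_j\ket j\big(\ket{1-f(j)}-\ket{f(j)}\big)\otimes B(j)\ket\chi .
\end{equation}
We have $\nm{\zeta}\le(4\lambda)^{k/2}$, and $\nm{D\chi}\ge(1-\lambda)^k$ by Eq.~(\ref{eq:close}). It follows that
\begin{equation}
\nm\zeta\le\Gamma^{-k/2}\nm{D\chi}\le\tfrac12\nm{D\chi}.
\end{equation}
Conditioned on acceptance, the weight of the output orthogonal to $\ket F$ is therefore at most $4\Gamma^{-k}\le\delta/2$. The probability of acceptance is at least
\begin{equation}
\tfrac14\,2^{-k}(1-\lambda)^{2k}=\tfrac14\Gamma^{-\gamma k}=\Omega(\delta^\gamma),
\end{equation}
because $\Gamma^k\le8\Gamma^2/\delta$ and $\Gamma^\gamma\le3$.

Both bounds hold for every $\ket\chi$, so they also hold after any number of rejected attempts. We output the result of the first accepted attempt. With probability at least $1-\delta/2$, this occurs within $O(\delta^{-\gamma}\log(1/\delta))$ attempts, and otherwise we output an arbitrary state. Each attempt makes $4k=O(\log(1/\delta))$ queries.
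\end{proof}

\begin{theorem}
\label{thm:general}
Under general noise of strength $\eta\le1/50$, the ME problem can be solved by a gate-efficient algorithm with $O(\epsilon^{-1-\gamma}\log^2(1/\epsilon))$ queries and $\mathrm{poly}(s,\log(1/\epsilon))$ qubits, where $\gamma<0.9$ is given by Eq.~(\ref{eq:gamma}).
\end{theorem}
\begin{proof}
\textbf{Algorithm:} Reduce to a Boolean function, and run the algorithm of Theorem~\ref{thm:ideal}. We may assume that it requests exactly $T$ examples and $T$ values. Supply these by Lemmas~\ref{lem:example} and \ref{lem:lookup}, each with error at most $\delta=1/(32T)$.

\textbf{Correctness:} Purify the whole computation, including the environment. For $1\le t\le2T$, let the projection $\Pi_t$ check that the $t$-th supplied item is correct, i.e.\ that the example is $\ket F$ or that the value is $f(j)$. Let $\psi_t$ be the state when this item is delivered. The two lemmas hold after every history, so $\nm{(I-\Pi_t)\psi_t}^2\le\delta$.

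Let $\psi'_t$ be the vector at the same moment if $\Pi_1,\dots,\Pi_{t-1}$ are inserted at the earlier deliveries. As in the noncommutative union bound \cite{sen},
\begin{equation}
\nm{\psi_t-\Pi_t\psi'_t}^2=\nm{(I-\Pi_t)\psi_t}^2+\nm{\Pi_t(\psi_t-\psi'_t)}^2\le\delta+\nm{\psi_t-\psi_t'}^2 .
\end{equation}
So inserting all the projections moves the final vector by at most $\sqrt{2T\delta}=1/4$.

Now imagine that every check is actually measured, and that an item failing its check is replaced by a correct one. The algorithm of Theorem~\ref{thm:ideal} then receives correct values and exact examples, and the examples are unentangled with everything else because they are pure. So it errs with probability at most $1/16$. The projected vector is the branch of this experiment in which all the checks pass. Hence its component with a wrong answer has norm at most $1/4$. The real algorithm therefore errs with probability at most $(1/4+1/4)^2=1/4$.

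\textbf{Complexity:} There are $2T=O(1/\epsilon)$ items, and each takes $O(T^\gamma\log^2T)$ queries. They are used one at a time, so their qubits can be recycled.
\end{proof}

\section{Estimating a Mean under Pauli Noise}
\label{sec:pauli}

For Pauli noise we can remove the exponent $\gamma$. Say that a state $\rho$ has \emph{odds} at most $\omega$ against a pure state $\ket\phi$ if
\begin{equation}
\rho\propto\kb\phi\phi+\Xi,\qquad \Xi\ge0,\qquad \Xi\ket\phi=0,\qquad \mathrm{tr}\,\Xi\le\omega .
\end{equation}
The condition $\Xi\ket\phi=0$ matters, because swap tests converge to the top eigenvector of $\rho$. We first show how to make a query whose errors have this form.

\begin{lemma}
\label{lem:orth}
Let $a$ be an affine map, let $v$ and $z$ be arbitrary functions with $z(j)\in\zo^b$, and let $z'(j)=z(j)\oplus w_{a(j)}$. Under Pauli noise of rate $p$, one query turns $2^{-n/2}\sum_j\ket{j,v(j),z(j)}$ into a state with odds at most $p/(1-p)$ against $2^{-n/2}\sum_j\ket{j,v(j),z'(j)}\ket{0^m}\ket{0^b}$.
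\end{lemma}
\begin{proof}
Write $a(j)$ into an address register. Prepare a $b$-qubit \emph{mask} in the uniform superposition, and add it to the register holding $z(j)$. Query with this register as the bus. Then add the mask to the bus again, add $a(j)$ to the address again, and apply Hadamard gates to the mask. If the error is $X^{e_1}Z^{e_2}$ on the address and $X^{e_3}Z^{e_4}$ on the bus, the result is, up to a phase,
\begin{equation}
2^{-n/2}\sum_j(-1)^{e_2\cdot a(j)+e_4\cdot z'(j)}\ket{j,v(j),z'(j)\oplus e_3}\ket{e_1}\ket{e_4}.
\end{equation}
This is orthogonal to the desired state unless $e_1$, $e_3$ and $e_4$ all vanish. In that case the overlap is the average of $(-1)^{e_2\cdot a(j)}$, which is $0$ or $\pm1$ since $a$ is affine. So every error gives either the desired state or an orthogonal one.
\end{proof}

\begin{lemma}
\label{lem:batch}
Fix $\omega_0<1$, and let $\rho$ have odds at most $\omega_0$ against an unknown state $\ket\phi$. For $T\ge2$, one can turn $O(T\log T)$ copies of $\rho$ into a state within trace distance $1/50$ of $\ket\phi^{\otimes T}$. The procedure consists of swap tests, and each copy takes part in $O(\log T)$ of them.
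\end{lemma}
\begin{proof}
Write $\phi=\kb\phi\phi$. Consider a swap test on two copies of a state $\sigma=(\phi+\Xi)/(1+\omega)$ of the above form, where $\omega=\mathrm{tr}\,\Xi$. Passing the test projects onto the symmetric subspace. This fixes $\phi\otimes\phi$, halves the trace of $\phi\otimes\Xi+\Xi\otimes\phi$, and does not increase the trace of $\Xi\otimes\Xi$. The projected error terms still annihilate $\ket\phi\ket\phi$. So the test passes with probability at least $1/(1+\omega)$. After it passes, we have two options.
\begin{enumerate}
\item[(a)] Keep one register. Its state is proportional to $\sigma+\sigma^2$, which has odds at most $\omega(1+2\omega)/(2+\omega)$ against $\ket\phi$.
\item[(b)] Keep both registers. Their joint state has odds at most $\omega+\omega^2$ against $\ket\phi^{\otimes2}$.
\end{enumerate}
We apply these steps recursively. To produce an output of one round, we test pairs of independent outputs of the previous round until a pair passes. The resulting state does not depend on the number of failures. A round whose inputs have odds at most $\omega$ multiplies the expected number of copies consumed by at most $2(1+\omega)$.

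We begin with rounds of type (a), as in Ref.~\cite{childs}. Let $\omega_t$ be the resulting bound on the odds after $t$ rounds. The ratio $(1+2\omega)/(2+\omega)$ is increasing in $\omega$, and it is less than $1$ at $\omega_0$. So $\omega_t$ decays geometrically, and $\sum_t\omega_t=O(1)$. The ratio is also at most $(1+2\omega)/2$. Hence $\omega_t=O(2^{-t})$, and $t$ rounds consume $O(2^t)$ copies in expectation. Let $\ell=\lceil\log_2T\rceil$. We stop when the odds are at most $1/(2\ell+100)$, at an expected cost of $O(\ell)$ copies.

We continue with $\ell$ rounds of type (b), each time treating the whole previous output as a single register. Since
\begin{equation}
\frac1{\omega+\omega^2}\ge\frac1\omega-1,
\end{equation}
the odds remain at most $1/(\ell+100)$ while the number of copies of $\ket\phi$ doubles $\ell$ times. So the final state is within trace distance $1/100$ of $\ket\phi^{\otimes2^\ell}$. These rounds multiply the expected cost by at most $2^\ell(1+1/\ell)^\ell=O(T)$. We abort if the cost exceeds $100$ times our bound on its expectation, which adds at most $1/100$ to the error.
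\end{proof}

\begin{theorem}
\label{thm:pauli}
Under Pauli noise of any fixed rate $p<1/2$, the ME problem can be solved by a gate-efficient algorithm with $O(\epsilon^{-1}\log^4(1/\epsilon))$ queries.
\end{theorem}
\begin{proof}
\textbf{Algorithm:} Reduce to a Boolean function $f$, and let $T$ be as in Theorem~\ref{thm:ideal}. With a perfect memory, four queries prepare $\ket F$ from $\ket u$: read the two words, compute $f(j)$, and erase the two words. Before each query, the state has the form required by Lemma~\ref{lem:orth}.

We perform these four stages on a batch of copies. Put $T_4=T$, and let $T_{l-1}=O(T_l\log T_l)$ be the number of inputs that Lemma~\ref{lem:batch} needs for $T_l$ outputs when $\omega_0=p/(1-p)$. Stage $l$ applies Lemma~\ref{lem:orth} to each of $T_{l-1}$ copies, purifies the results to $T_l$ copies, and discards the addresses and masks. Then we run the algorithm of Theorem~\ref{thm:ideal} on the final batch. Each value of $f$ is obtained from Lemma~\ref{lem:lookup} with error probability at most $1/(20T)$.

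\textbf{Correctness:} If the inputs of a stage are exact, then its queries produce independent copies of one state with odds at most $\omega_0$. So its output is within trace distance $1/50$ of the exact one. Channels do not increase trace distance. Hence the total error probability is at most $4/50+1/20+1/16<1/4$.

\textbf{Complexity:} The stages make $T_0+T_1+T_2+T_3=O(T\log^4T)$ queries, and the lookups make $O(T\log T)$ queries. The swap tests take $\mathrm{poly}(s,\log T)$ gates per query.
\end{proof}

The threshold $1/2$ cannot be raised. If a bus qubit is flipped with probability $1/2$, then a stored list of bits and its complement give the same channel.

\section{Finding the Least-Squares Fit and Its Quality}
\label{sec:reg}

Let $\bx_i^T$ and $y_i$ denote the $i$-th rows of $\sqrt N\,\bX$ and $\sqrt N\,\by$, and let $\E$ denote the average over $i$. Put $\Sigma=\E[\bx\bx^T]=\bX^T\bX$ and $\nm\bv_\Sigma=\nm{\Sigma^{1/2}\bv}$. Since $\mathrm{tr}\,\Sigma\le d$, balance gives $\nm{\bx_i}\le C\sqrt d$ and $|y_i|\le C$. So with $L=C\kappa\sqrt d$ we have
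\begin{equation}
\label{eq:lev}
\nm{\Sigma^{-1/2}\bx_i}\le L,\qquad |\bx_i^T\bv|\le L\nm\bv_\Sigma,\qquad |y_i|\le L .
\end{equation}
The residuals $r_i=y_i-\bx_i^T\hat\beta$ satisfy $\E[r\bx]=0$ and $\E[r^2]=1-\tau$. Moreover, $\nm{\hat\beta}_\Sigma^2=\tau\le1$.

In the row layout, we compute a rough fit from classical lookups, and correct it with a single mean. This is the one-step method of statistics \cite{vdv}. In the entry layout, we estimate the normal equations, as in Ref.~\cite{kaneko}.

\begin{theorem}
\label{thm:reg}
Assume general noise of strength $\eta\le1/50$, with $\gamma$ as in Eq.~(\ref{eq:gamma}), or Pauli noise of fixed rate $p<1/2$, with $\gamma=0$. Then gate-efficient algorithms achieve the following query complexities.
\begin{enumerate}
\item[(a)] In the row layout: $\tO((d\kappa^2/\epsilon)^{1+\gamma})$ for LR-Q, $\tO((d\kappa^3/\epsilon)^{1+\gamma})$ for LR-C, and $\tO(d\,(d\kappa^3/\epsilon)^{1+\gamma})$ for LR-P.
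\item[(b)] In the entry layout: $\tO(d^2(d^2\kappa^3/\epsilon)^{1+\gamma})$ for all three problems.
\end{enumerate}
\end{theorem}
\begin{proof}
Extending a function by zero from $N$ indices to the next power of two changes its mean by a known factor of at most $2$. So by Theorems~\ref{thm:general} and \ref{thm:pauli}, the average of a local function with values in $[-B,B]$ can be estimated to within $\epsilon$ using $\tO((B/\epsilon)^{1+\gamma})$ queries.

\textbf{Algorithm for (a):} Let $\epsilon'=\epsilon$ for LR-Q and $\epsilon'=\epsilon/\kappa$ for LR-C. For LR-C, let $\bv$ be the unit vector that selects the desired coefficient. Use Lemma~\ref{lem:lookup} to read
\begin{equation}
M=\lceil800L^2/\epsilon'+8L^2\ln(100d)\rceil
\end{equation}
independent uniformly random rows, with total error probability at most $0.01$. Compute their second-moment matrix $\tilde\Sigma$, their least-squares parameters $\tilde\beta$, and $\tilde\alpha=\tilde\Sigma^{-1}\bv$. Then estimate, to within $\epsilon/2$,
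\begin{equation}
\label{eq:targets}
1-\E\big[(y-\bx^T\tilde\beta)^2\big]\quad\text{for LR-Q},\qquad
\bv^T\tilde\beta+\E\big[(\tilde\alpha^T\bx)(y-\bx^T\tilde\beta)\big]\quad\text{for LR-C}.
\end{equation}
The averaged functions are clipped at absolute values $9L^2$ and $6\kappa L^2$, respectively.

\textbf{Correctness:} Put $\xi_i=\Sigma^{-1/2}\bx_i$, $G=\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$ and $\alpha=\Sigma^{-1}\bv$. The matrix $G$ is an average of $M$ independent positive semidefinite matrices with mean $I$ and norm at most $L^2$. By the matrix Chernoff bound \cite{tropp}, such an average has an eigenvalue below $1/2$ with probability at most $de^{-M/(8L^2)}\le0.01$. Outside this event, $\nm{G^{-1}}\le2$ and
\begin{equation}
\Sigma^{1/2}(\tilde\beta-\hat\beta)=G^{-1}\Big[\frac1M\sum_{\text{sampled }i}r_i\xi_i\Big],\qquad
\Sigma^{1/2}(\tilde\alpha-\alpha)=G^{-1}\big[(I-G)\Sigma^{-1/2}\bv\big].
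\end{equation}
Each bracket is an average of $M$ independent vectors of mean zero. By Eq.~(\ref{eq:lev}), their expected squared norms are at most $L^2/M$ and $\kappa^2L^2/M$. Let $\Delta=20L/\sqrt M$, so that $\Delta^2\le\epsilon'/2$. By Markov's inequality, with probability at least $0.97$ overall,
\begin{equation}
\nm{\tilde\beta-\hat\beta}_\Sigma\le\Delta,\qquad\nm{\tilde\alpha-\alpha}_\Sigma\le\kappa\Delta .
\end{equation}
Then $\nm{\tilde\beta}_\Sigma\le2$ and $\nm{\tilde\alpha}_\Sigma\le2\kappa$. Hence $|y_i-\bx_i^T\tilde\beta|\le3L$ and $|\tilde\alpha^T\bx_i|\le2\kappa L$ for all $i$, and the clipping has no effect. Since $\E[r\bx]=0$, the two quantities in Eq.~(\ref{eq:targets}) equal
\begin{equation}
\tau-\nm{\tilde\beta-\hat\beta}_\Sigma^2\qquad\text{and}\qquad
\bv^T\hat\beta+(\tilde\alpha-\alpha)^T\Sigma(\hat\beta-\tilde\beta).
\end{equation}
The error terms are at most $\Delta^2$ and $\kappa\Delta^2$, which is at most $\epsilon/2$ in the respective problem. The total failure probability is at most $0.01+0.03+1/4<1/3$.

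\textbf{Complexity:} Both $M$ and the ratio $B/\epsilon$ are $\tO(L^2/\epsilon')$. This gives the bounds for LR-Q and LR-C. For LR-P, we solve LR-C $O(\log(2d))$ times for each coefficient and take medians. This is valid because our guarantees hold for every state of the environment.

\textbf{Part (b):} Each entry of $\Sigma$ and of $\bg=\E[y\bx]$ is the average of a local function bounded by $C^2d$. Estimate all of them to within $\nu=\epsilon/(9d\kappa^3)$, using medians to make the total failure probability at most $1/3$. This takes the stated number of queries. The estimates satisfy $\nm{\tilde\Sigma-\Sigma}\le d\nu$ and $\nm{\tilde\bg-\bg}\le d\nu$, and so $\nm{\tilde\Sigma^{-1}}\le2\kappa^2$. Output $\tilde\beta=\tilde\Sigma^{-1}\tilde\bg$ and $\tilde\tau=\tilde\bg^T\tilde\beta$. Using $\nm{\hat\beta}\le\kappa$, $\nm\bg\le1$ and $\tau=\bg^T\hat\beta$, we get
\begin{align}
\nm{\tilde\beta-\hat\beta}&=\big\|\tilde\Sigma^{-1}\big(\tilde\bg-\bg-(\tilde\Sigma-\Sigma)\hat\beta\big)\big\|\le4d\kappa^3\nu\le\epsilon,\\
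|\tilde\tau-\tau|&\le\nm{\tilde\bg}\,\nm{\tilde\beta-\hat\beta}+\kappa\nm{\tilde\bg-\bg}\le9d\kappa^3\nu=\epsilon .
\end{align}
This proves (b).
\end{proof}

\section{Lower Bounds on the Complexity of Noisy Regression}
\label{sec:lower}

We need a version of Rosmanis's search bound \cite{ros} for blocks of addresses (see also Refs.~\cite{rs,ars}). We include a short proof for completeness.

\begin{lemma}
\label{lem:blocks}
Let $B_1,\dots,B_K$ be disjoint sets of addresses, and let the memory contents $w^{(k)}$ agree with $w^{(0)}$ outside $B_k$. Suppose that, under dephasing noise of rate $p\in(0,1)$, an algorithm with $T$ queries accepts $w^{(0)}$ with probability at least $2/3$, and accepts each of $w^{(1)},\dots,w^{(K)}$ with probability at most $1/3$. Then $T\ge pK/160$.
\end{lemma}
\begin{proof}
Purify the algorithm. Represent the noise after each query by the isometry
\begin{equation}
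A=\sqrt{1-p}\;I\otimes\ket\bot+\sqrt p\sum_a\kb aa\otimes\ket a,
\end{equation}
whose second factor is a new record register. Let $P_k$ project the address onto $B_k$, and let $\psi_t$ be the state before the $t$-th query on input $w^{(0)}$. Fix a $k$ such that $q=\sum_t\nm{P_k\psi_t}^2\le T/K$.

Let $A'$ be $A$ without the terms $a\in B_k$, so that $A'^\dagger A'=I-pP_k$. Let $\chi_t$ and $\phi_t$ be the vectors obtained on inputs $w^{(0)}$ and $w^{(k)}$ when $A'$ replaces $A$. They are the projections of the true states onto the records that avoid $B_k$. In particular, $\nm{P_k\chi_t}\le\nm{P_k\psi_t}$. We omit the subscript for the final vectors. A union bound over the queries gives $\nm{\psi-\chi}^2\le pq$.

The perfect queries for the two inputs commute with $P_k$ and agree on its kernel. So $\Delta_t=\phi_t-\chi_t$ satisfies
\begin{equation}
\nm{\Delta_{t+1}}^2\le\nm{(I-P_k)\Delta_t}^2+(1-p)\big(\nm{P_k\Delta_t}+2\nm{P_k\chi_t}\big)^2
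\le\nm{\Delta_t}^2+\frac4p\nm{P_k\psi_t}^2,
\end{equation}
where we used $(x+y)^2\le x^2/(1-p)+y^2/p$. Thus $\nm{\phi-\psi}\le2\sqrt{q/p}+\sqrt{pq}\le3\sqrt{T/(pK)}$. The accepting component of $\psi$ has norm at least $\sqrt{2/3}$, and that of $\phi$ has norm at most $\sqrt{1/3}$. So $3\sqrt{T/(pK)}\ge\sqrt{2/3}-\sqrt{1/3}$, which implies the claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $d\ge2$, $\kappa\ge2$ and $\epsilon\le1/200$, and let $N$ be unrestricted. In either layout, under dephasing noise of rate $p\in(0,1)$, LR-Q requires $\Omega(pd\kappa^2/\epsilon)$ quantum queries, and LR-C and LR-P require $\Omega(pd\kappa^3/\epsilon)$ quantum queries. Classical algorithms with a perfect memory require $\Omega(d\kappa^2/\epsilon^2)$ and $\Omega(d\kappa^4/\epsilon^2)$ queries, respectively.
\end{theorem}
\begin{proof}
We use the scaling of Section~\ref{sec:reg}, and set $y_i=1$ for all $i$. Divide the rows into groups of size $2(d-1)$. Within each group, the last $d-1$ predictors run through the vectors $\pm\sqrt{d-1}\,\mathbf e_l$, $1\le l\le d-1$. The first predictor is $1/\kappa$ throughout an \emph{ordinary} group and $\sqrt d$ throughout an \emph{influential} group. Put $\Lambda=\kappa\sqrt d\ge2$, and let the fraction of influential groups be $q\le1/(4\Lambda^2)$.

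Let $V=1+q(\Lambda^2-1)\in[1,5/4]$. Then $\Sigma=\mathrm{diag}(V/\kappa^2,1,\dots,1)$, and the squared row norms lie in $[d-1,2d-1]$. So these are valid balanced instances. The first predictor is orthogonal to the others, and the others have mean zero. Hence
\begin{equation}
\hat\beta_1=\kappa\,\frac{1+q(\Lambda-1)}V,\qquad \tau=\frac{(1+q(\Lambda-1))^2}V\ge\frac45 .
\end{equation}
Differentiating gives
\begin{equation}
-\frac1\kappa\frac{\partial\hat\beta_1}{\partial q}=\frac{\Lambda(\Lambda-1)}{V^2}\ge\frac{\Lambda^2}8,\qquad
-\frac{\partial\tau}{\partial q}=(\Lambda-1)^2\,\frac{1-2q-q^2(\Lambda^2-1)}{V^2}\ge\frac{\Lambda^2}8 .
\end{equation}
Let $\epsilon'=\epsilon$ for LR-Q and $\epsilon'=\epsilon/\kappa$ otherwise, and let $K=\lfloor\Lambda^2/(17\epsilon')\rfloor\ge11\Lambda^2$. Changing $q$ by $1/K$ changes the desired quantity by more than $2\epsilon$. So a correct algorithm detects such a change.

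For the quantum bounds, take $K$ groups. Let $w^{(0)}$ have no influential group, and in $w^{(k)}$ let only the $k$-th group be influential. Lemma~\ref{lem:blocks} gives $\Omega(pK)=\Omega(p\Lambda^2/\epsilon')$ queries.

For the classical bounds, fix a rational $q_0\in[1/(8\Lambda^2),1/(7\Lambda^2)]$, and note that $q_0+1/K\le1/(4\Lambda^2)$. Choose the influential groups at random, with $q=q_0$ or $q=q_0+1/K$. As the number of groups grows, the types of the distinct groups visited converge to independent Bernoulli$(q)$ variables. The relative entropy between the two cases is $O(1/(K^2q_0))=O(\epsilon'^2/\Lambda^2)$ per variable. So $\Omega(\Lambda^2/\epsilon'^2)$ queries are needed.
\end{proof}

The same lemma shows that some boundedness assumption is indispensable. Suppose we know only that $h$ has mean square at most $1$. With a perfect memory, its mean can still be estimated with $O(1/\epsilon)$ queries \cite{ko}. Now compare $h=0$ with the $K$ functions that equal $\sqrt K$ on one of $K$ equal blocks and vanish elsewhere. For $\epsilon=1/(3\sqrt K)$, Lemma~\ref{lem:blocks} gives $\Omega(p/\epsilon^2)$ noisy queries. So at constant noise rate there is no speedup without a bound on the outliers.

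\section{Discussion}
\label{sec:discuss}

We have shown that a noiseless processor can obtain a polynomial speedup from an unencoded memory with a constant amount of noise per query. The speedup in precision is quadratic for Pauli noise, and it approaches quadratic for arbitrary weak noise. It extends to any method that uses its data only through a few bounded averages. It also applies when the words are computed by a noisy circuit, provided that the circuit as a whole obeys one of our noise models. The balance condition of Ref.~\cite{wang} was introduced to exclude influential outliers, and it turns out to be what protects the speedup from noise.

Our results have several limitations. The noise is bounded per query, so the error rate per component must still decrease as the memory grows. We have not optimized the threshold $1/50$. The algorithm of Theorem~\ref{thm:pauli} stores $\tO(1/\epsilon)$ registers at once, whereas that of Theorem~\ref{thm:general} handles one example at a time. The proof of Theorem~\ref{thm:pauli} also uses the fact that the Pauli error acts on one side of the query. Errors on both sides are covered only by Theorem~\ref{thm:general}, when they are weak enough.

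Two questions seem most interesting. The first is whether $\tO(1/\epsilon)$ queries suffice under general noise of small constant strength, or whether a noise-dependent exponent is unavoidable. The second is whether many means can be estimated together from a noisy memory at less than the sum of their costs. A positive answer could close the factor of $d$ between our bounds for LR-P.

\end{document}
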